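# Simulating State Space Models on Random Walks by Message Passing in Nearly Square-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walk networks such as NeuralWalker run a sequence model along walks of length $\ell$ in order to escape the locality of message passing. We determine how much depth this saves when the sequence model is an associative scan, as Mamba, S4 and convolutions are.

Consider simple walks of polynomial length on any connected simple $n$-node graph, or non-backtracking walks when chains of degree-two nodes have bounded length. We show that a randomized message-passing network of depth $\sqrt{\ell}\,n^{o(1)}$ can sample the walks and reproduce the output of a walk block exactly, with high probability. At sampling rate $\gamma$ and state size $d$, its messages have $O(d(1+\gamma\sqrt\ell))$ words. Message passing is meant in the CONGEST sense: messages are bounded, and local computation is not. Depth $\Omega(\sqrt\ell)$ is necessary even with unbounded messages.

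The proof rests on a shortcut theorem. The nodes of a stationary walk can be joined by paths of length about $\sqrt\ell$ that load no edge much more than the walk does. As a consequence, depth and bandwidth lower bounds for message passing transfer to these random walk networks.

## 1 Introduction

Message-passing neural networks (MPNNs) face two obstacles on long-range tasks. Information moves one edge per layer, and each edge carries a message of limited size. These are known as under-reaching and over-squashing [1].

Chen, Schulz and Borgwardt [7] address them with NeuralWalker. Each block runs a sequence model along sampled walks, pools the results into the nodes, and applies a local message-passing layer. State space models (SSMs) perform best in their ablations. On large graphs they use walks of length up to $1000$, with about one walk per hundred nodes or fewer during training. Their theory shows that sufficiently long walks distinguish non-isomorphic graphs. It leaves open how much a walk block gains over message passing in moving information across a graph.

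Following each walk step by step simulates a block in about $\ell$ layers. For linear diffusion, about $\sqrt\ell$ layers suffice by Chebyshev approximation [25]. That argument does not extend to a selective SSM, whose updates depend on the input and do not commute. A simple walk also tends to stay within distance about $\sqrt\ell$ of its start [4, 28], so each node could collect the ball of that radius. But the messages could then be as large as the graph, which says nothing about over-squashing.

We show that the quadratic saving in depth is available for every scan, with small messages. Our contributions are the following. Unless stated otherwise, they concern scan layers on simple walks, or on non-backtracking walks with bounded degree-two chains.

i) We simulate a walk block, including its sampler, in depth $\sqrt\ell\,n^{o(1)}$, and we show that the exponent $1/2$ is optimal.

ii) We prove that stationary walks have short, low-congestion shortcuts, with no assumption on expansion or regularity.

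iii) For degree-proportional starts, bounded outputs and $\ell\le|E|^2$, we show that about $|E|/\sqrt\ell$ walks approximate the infinite-sample block at every node.

iv) We derive a lower bound on the walk length needed to test connectivity of a marked subgraph with simple walks and finite-precision scans. It is polynomially stronger than the bound from step-by-step simulation.

## 2 Related Work

**Local and global message passing.** Loukas [19] identified MPNNs that have node identifiers and unrestricted update functions with distributed algorithms, and imported lower bounds from the CONGEST model. We use this model. Our simulation makes lower bounds such as those of Das Sarma et al. [8] applicable to walk networks.

**Random walks for graph learning.** CRaWl [27] introduced the windowed encodings that NeuralWalker uses, and compared them with the Weisfeiler–Leman hierarchy. Kim et al. [16] relate universality to cover times and describe over-squashing in a linearized walk model. Mathys et al. [22] study sensitivity in linearized graph sequence models. We treat nonlinear blocks and control depth and message size together.

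**Displacement and shortcuts.** The Varopoulos–Carne bound [4, 28] controls how far a reversible walk moves, and Mathieu [21] extended it to centered chains. Such bounds give short paths but do not control congestion. We adapt the forward–backward martingale decomposition of Lyons and Zheng [20], used for Markov type in [24], and combine it with minimax duality. Low-congestion shortcuts were introduced by Ghaffari and Haeupler [11].

**Distributed random walks.** Das Sarma et al. [9] sample one walk in $\tilde O(\sqrt{\ell\cdot\mathrm{diam}})$ rounds by stitching short walks. The matching lower bound [23] is proved for multigraphs, whereas $n$ here counts the nodes of a simple graph. Our sampler combines stitching with the stationary pools of Łącki et al. [17] and the random terminals of Durfee et al. [10].

**Routing.** Haeupler, Räcke and Ghaffari [14] route in unknown networks in time polynomial in the optimum, up to $n^{o(1)}$ factors. The recent paper [29] computes short flows by convex optimization with a length penalty. We need linear dependence on the path length, and we prove a suitable lemma in Appendix C without claiming priority for it. It uses Sherman's area-convex regularizer [26], the entropy analysis of the cut-matching game [15], random delays [18], and expander routing [5, 6].

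## 3 Walk Networks and Message Passing

### 3.1 Notation and Random Walks on Graphs

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and average degree $\beta=2|E|/n$. An *arc* is an edge with a direction. All size parameters, and $1/\varepsilon$, are at most $n^{O(1)}$, and $\ell\ge2$.

"With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any constant $c$ fixed in advance. The notation $\tilde O$ hides powers of $\log n$. We write
$$\kappa=2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}.$$

A *simple* walk moves to a uniformly random neighbor. A *non-backtracking* walk excludes the node it has just left, unless it is at a leaf.

For simple walks, every node is called a *junction*. For non-backtracking walks, the junctions are the nodes of degree other than two, and we assume that one exists. The *thread* of an arc leaving a junction follows that arc and continues without backtracking until it first reaches a junction. Let $b$ bound the number of edges in a thread. Thus $b=1$ for simple walks, and also for non-backtracking walks on graphs with no node of degree two.

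### 3.2 Random Walk Sampler

The sampler draws independent walks of length $\ell$. Each walk may have its own start distribution, and may be omitted independently with some probability. The expected number of walks is at least one.

The *load* $\lambda$ is an upper bound on the expected number of traversals of any one arc. Necessarily $\lambda\ge\ell/(2|E|)$. The sequence of arcs of a walk is a doubly stochastic Markov chain. Hence for $\gamma n$ walks we may take

- $\lambda=\gamma\ell$ with uniform starts;
- $\lambda=\gamma\ell/\beta$ with degree-proportional starts.

A walk with a degree-proportional start is called *stationary*.

### 3.3 Model Architecture

A *word* is a real number or a string of $O(\log n)$ bits. Arithmetic on features is exact.

**Definition 3.1 (Scan layer).** A scan layer of size $d$ maps $h_0,\dots,h_\ell$ to the sequence with entries
$$\psi\big(h_i,\ \phi(h_0)\cdots\phi(h_i),\ \phi(h_i)\cdots\phi(h_\ell)\big).$$
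Here $\phi$ takes values in a monoid whose elements fit in $d$ words. The maps $\phi$ and $\psi$ are arbitrary.

The recurrence of Mamba [12] composes affine maps with diagonal linear part, so it is a scan of size twice its total state dimension. For S4 [13], a segment is described by its length and its response to the zero state. Convolutions use strings truncated to the kernel size. A product of two monoids gives the bidirectional versions.

A *block of size $d$* consists of:

1. the walk embedder of [7], with identity and adjacency encodings of window at most $d$;
2. a bounded number of scan layers of size $d$;
3. the walk aggregator, which averages the outputs over all visits to a node;
4. a local message-passing layer with messages of $d$ words.

A *walk network* is a stack of blocks that share one sample of walks. This is NeuralWalker with SSM or convolutional layers and without its optional global layer.

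### 3.4 Message Passing

An *MPNN of depth $T$ and bandwidth $B$* runs for $T$ layers. In each layer, every node sends each neighbor a message of at most $B$ words and updates its state. Messages may differ between neighbors. Local computation and memory are unrestricted.

Nodes have private random bits, from which they draw identifiers. A node initially knows its features, those of its edges, the parameters $n,\ell,b,\lambda$, and the number of walks that start at it. The last input is unnecessary when each node decides this number independently.

## 4 Theoretical Results

We state the results here and prove them in the Appendix.

**Theorem 4.1 (Simulation).** *Consider a walk network with $k$ blocks of size $d$, walk length $\ell$ and load $\lambda$. For every $B\ge1$ there is an MPNN of bandwidth $B$ and depth*
$$\kappa\,k\left(b\sqrt\ell+\frac{d\,(\lambda+\sqrt\ell)}{B}\right)$$
*that can be coupled with the walk network so that w.h.p. their outputs agree at every node. The same MPNN works for all features and all $n$-node graphs for which $b$ and $\lambda$ are valid bounds. If the words of the walk network are bit strings, so are all messages.*

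For bounded $b$ and uniform starts, bandwidth $d(1+\gamma\sqrt\ell)$ gives depth $\kappa\sqrt\ell$ per block. For bounded $b$, stationary starts and $\lambda\ge\sqrt\ell$, bandwidth $d\lambda/\sqrt\ell$ gives the same depth. The total communication is then $\kappa\,kdn\gamma\ell$ words. Up to $\kappa$, this is the cost of the sequence layers in [7].

The main geometric ingredient is the following.

**Theorem 4.2 (Shortcuts).** *Let $W$ be a stationary walk of length $t\le n^{O(1)}$. There is a random edge set $S(W)$, drawn conditionally on $W$, such that:*

*(a) w.h.p. any two nodes of $W$ are joined in $S(W)$ by a path with $O(b\sqrt t\log n)$ edges;*

*(b) every edge belongs to $S(W)$ with probability $O(t\log^2 n/|E|)$.*

The walk itself traverses each edge $t/|E|$ times in expectation. The shortcuts therefore cost only a factor $O(\log^2n)$ in expected load, even at bottlenecks.

The square root in Theorem 4.1 cannot be improved.

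**Theorem 4.3 (Optimality).** *For either type of walk and every large $\ell$, there are a 3-regular graph on $8\ell$ nodes and a block of constant size, with one walk per node, with the following property. Every MPNN whose output law is within total variation distance less than $1/4$ of the block's, for all binary features, has depth $\Omega(\sqrt\ell)$. This holds for any bandwidth.*

The authors of [7] ask how far the sampling rate can be lowered. Fix the inputs of a block, and let $\bar h(v)$ be the limit of its walk aggregator at $v$ as the number of stationary walks tends to infinity.

**Theorem 4.4 (Sampling rate).** *Suppose that $\ell\le|E|^2$, that $0<\varepsilon<1$, and that the sequence outputs lie in $[-1,1]^d$.*

*(a) With stationary starts and $\gamma\ge C\beta\log^2n/(\varepsilon^2\sqrt\ell)$, for a large enough constant $C$, w.h.p. the aggregator is within $\varepsilon$ of $\bar h$ in every coordinate at every node.*

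*(b) An MPNN of depth $\kappa b\sqrt\ell$ and bandwidth $\lceil d/\varepsilon^2\rceil$, given no start nodes, computes such an approximation w.h.p.*

The rate in (a) is optimal in $\ell$ up to logarithms. On the graph of Theorem 4.3, which is a prism, a walk visits $\tilde O(\sqrt\ell)$ nodes w.h.p. by Theorem 4.2(a). Part (b) is a nonlinear counterpart of Chebyshev acceleration, with message size independent of $\ell$.

Finally, lower bounds for message passing transfer to walk networks.

**Corollary 4.5 (Long-range limitation).** *Consider a walk network with $k$ blocks of size $d$, simple walks, uniform starts at rate $\gamma\ge1/n$, and words of $O(\log n)$ bits. Allow a virtual node after each block and a sum readout, both on $d$ words. Suppose that on all graphs with at most $n$ nodes and diameter $O(\log n)$ it decides, with sufficiently small constant error, whether a set of marked edges forms a connected spanning subgraph. Then*
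$$k^2\,d\,\ell\,(1+\gamma\sqrt\ell)\ \ge\ n^{1-o(1)}.$$

For $k,d=n^{o(1)}$, this forces $\ell\ge n^{2/3-o(1)}$ at $\gamma=1$, and $\ell\ge n^{1-o(1)}$ at $\gamma=\tilde O(\ell^{-1/2})$. Step-by-step simulation gives only $\ell\ge n^{1/2-o(1)}$.

## 5 Conclusion

For bounded $b$, a scan along walks of length $\ell$ is worth $\sqrt\ell$ message-passing layers in the worst case, up to a factor $n^{o(1)}$. In the simulation, each edge carries about $d(\lambda+\sqrt\ell)$ words per block. Walk networks therefore extend reach, but they remain subject to the communication bottlenecks of the graph.

**Limitations.**

- The simulating network is a general distributed algorithm. We do not show that a standard architecture can learn it, and its node memory may exceed its bandwidth.
- Theorem 4.1 improves on depth $\ell$ only when $\sqrt\ell$ exceeds $\kappa b$. If walks and routes are precomputed from the graph, $\kappa$ becomes polylogarithmic (Remark D.3).
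- Softmax attention, along walks or globally, is not covered.
- Some dependence on $b$ is necessary, since a non-backtracking walk crosses a thread at unit speed. We do not claim that our dependence on $b$, or our bandwidth, is optimal.

## References

[1] U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.

[2] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.

[3] G. Blelloch. Prefix sums and their applications. Technical report, CMU, 1990.

[4] T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math., 1985.

[5] Y.-J. Chang, S.-E. Huang, H.-H. Su. Deterministic expander routing: faster and more versatile. arXiv:2405.03908.

[6] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS, 2020.

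[7] D. Chen, T. H. Schulz, K. Borgwardt. Learning long range dependencies on graphs via random walks. arXiv:2406.03386.

[8] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. arXiv:1011.3049.

[9] A. Das Sarma, D. Nanongkai, G. Pandurangan, P. Tetali. Distributed random walks. J. ACM, 2013.

[10] D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. STOC, 2019.

[11] M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II. SODA, 2016.

[12] A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. 2023.

[13] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.

[14] B. Haeupler, H. Räcke, M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC, 2022.

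[15] R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

[16] J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, S. Hong. Revisiting random walks for learning on graphs. ICLR, 2025.

[17] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC, 2020.

[18] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.

[19] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[20] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

[21] P. Mathieu. Carne–Varopoulos bounds for centered random walks. Ann. Probab., 2006.

[22] J. Mathys, B. Rohner, S. Peltonen, R. Wattenhofer. From message-passing to linearized graph sequence models. arXiv:2605.12358.

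[23] D. Nanongkai, A. Das Sarma, G. Pandurangan. A tight lower bound on distributed random walk computation. arXiv:1102.2906.

[24] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J., 2006.

[25] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[26] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.

[27] J. Tönshoff, M. Ritzert, H. Wolf, M. Grohe. Walking out of the Weisfeiler Leman hierarchy. TMLR, 2023.

[28] N. Varopoulos. Long range estimates for Markov chains. Bull. Sci. Math., 1985.

[29] Universally optimal CONGEST broadcast. arXiv:2612.30928.

# Appendix

Section A lists the results that we quote. Section B proves the estimates on walks, including Theorem 4.2. Section C proves the routing lemma. Section D proves Theorem 4.1, and Section E proves the remaining statements.

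## A Background

In the CONGEST model, nodes have unique identifiers and send $O(\log n)$ bits per edge per round.

**Fact A.1 ([6, Theorem 1.1]).** On a graph with at most $n^{O(1)}$ nodes, a deterministic CONGEST algorithm deletes at most an $\epsilon$ fraction of the edges so that every remaining nontrivial component has conductance at least $\epsilon^{O(1)}/\kappa$. It takes $\epsilon^{-O(1)}\kappa$ rounds.

**Fact A.2 ([5, Corollary 1.2]).** Suppose that such a graph has conductance $\varphi$, and that each node $v$ is the source and the destination of at most $\deg v$ messages addressed by identifier. Then all messages can be delivered deterministically in $\varphi^{-O(1)}\kappa$ rounds.

**Fact A.3 ([8]).** Verifying that marked edges form a connected spanning subgraph, with $B'$ bits per edge per round, requires $\Omega(\sqrt{n/(B'\log n)})$ rounds on some graph with $\Theta(n)$ nodes and diameter $O(\log n)$. This holds for public-coin algorithms with sufficiently small constant error.

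**Lemma A.4 (cf. [2]).** *Let $\Delta_i$ be finitely many bounded martingale differences, and let $Q=\sum_i(\Delta_i^2+\mathbb E[\Delta_i^2\mid\text{past}])$. Then for $z,q>0$,*
$$\mathbb P\Big(\sum_i\Delta_i\ge z,\ Q\le q\Big)\le e^{-z^2/(2q)}.$$

*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that $\exp(\zeta\sum_i\Delta_i-\zeta^2Q/2)$ is the final value of a supermartingale started at $1$. Apply Markov's inequality with $\zeta=z/q$. ∎

## B Estimates for Random Walks

Let $P$ be the transition matrix on arcs. Its block $P_v$, from arcs entering $v$ to arcs leaving $v$, is doubly stochastic.

At a junction, the support of $P_v$ is a connected bipartite graph, and threads link the junctions. So the chain is weakly connected. Being doubly stochastic, it is irreducible.

The probability of a stationary trajectory is $1/(2|E|)$ times one factor for each interior position, and that factor depends only on the degree. Hence the reversal of a stationary walk has the same law.

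### B.1 Returns

**Lemma B.1.** *From any initial arc, the expected number of visits to a given arc within $\ell$ transitions is $O(\sqrt\ell+\ell/|E|)$.*

*Proof.* Fix the target arc $a_0$ and put
$$g=\sum_{i\ge0}(1-1/\ell)^iP^i\mathbf 1_{a_0},\qquad \Gamma=g(a_0).$$
The strong Markov property gives $g\le\Gamma$, so the required expectation is at most $4\Gamma$. Double stochasticity gives $\sum_ag(a)=\ell$. It also gives
$$\mathcal E(g):=\sum_{a,a'}P(a,a')(g(a)-g(a'))^2=2\langle g,(I-P)g\rangle\le2\langle g,\mathbf 1_{a_0}\rangle=2\Gamma .$$

We claim that if $P(a,a')>0$, then the effective resistance between $a$ and $a'$ for the form $\mathcal E$ is at most $6$. Let $v$ be the head of $a$.

If $\deg v\le2$, the claim follows from $P(a,a')\ge1/2$. Otherwise the second singular value of $P_v$ is at most $1/2$. Write an arbitrary function as $\mu+x$ on the arcs entering $v$ and as $\mu'+y$ on the arcs leaving $v$, where $x$ and $y$ have mean zero. The block $P_v$ contributes energy
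$$(\deg v)(\mu-\mu')^2+\|x\|^2+\|y\|^2-2x^\top P_vy\ \ge\ (\mu-\mu')^2+\tfrac12\|x\|^2+\tfrac12\|y\|^2 .$$
This is at least $\frac16(\mu-\mu'+x_a-y_{a'})^2$, which proves the claim.

Fewer than $2\ell/\Gamma$ arcs satisfy $g>\Gamma/2$. If all arcs do, then $\Gamma<\ell/|E|$. Otherwise, at most $2\ell/\Gamma$ transitions lead from $a_0$ to an arc with $g\le\Gamma/2$. Effective resistance is a metric, so
$$\Gamma^2/4\le(12\ell/\Gamma)\cdot2\Gamma.$$
Thus $\Gamma\le10\sqrt\ell$. ∎

We also use a standard consequence of the strong Markov property. If the expected number of visits within a time horizon is at most $M\ge1$ from every start, then the number of visits is $O(M\log n)$ w.h.p.

### B.2 Proof of Theorem 4.2

Write $W=(w_0,\dots,w_t)$. Let $L$ be a large constant times $\log n$, and put $H=Lb\sqrt t$. We first join the two ends of the walk, for one given system of edge weights.

**Lemma B.2.** *Let $\omega\ge1$ be edge weights of total weight $2|E|$. There is a function $Z(W)\ge0$ with $\mathbb EZ\le6t$ such that, w.h.p. uniformly in $\omega$, some path from $w_0$ to $w_t$ has at most $H$ edges and weight at most $2LZ$.*

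*Proof.* If $t\le b$, use a path inside $W$ and let $Z$ be the weight of $W$. So assume $t>b$. Then the set $I$ of times $1\le i\le t-1$ at which $w_i$ is a junction is nonempty.

Write $T(v,u)$ for the thread of the arc $(v,u)$, and define
$$Z=\sum_{i\in I}\Big(\omega(T(w_i,w_{i-1}))+\omega(T(w_i,w_{i+1}))+\frac1{\deg w_i}\sum_{u\sim w_i}\omega(T(w_i,u))\Big).$$
Every arc lies on exactly one thread, and the arcs of $W$ are uniformly distributed. So each of the three terms, taken as zero when $i\notin I$, has mean $2\omega(E)/(2|E|)=2$. Hence $\mathbb EZ\le6t$. Also $1\le Z\le6t|E|$.

*A truncated distance.* Fix a node $x$ and a number $\theta>0$. Give each edge $e$ the length $1+b\sqrt t\,\omega(e)/\theta$. Let $f(v)$ be the minimum of $H$ and the resulting distance from $x$ to $v$. We will show that
$$\mathbb P\big(w_0=x,\ Z\le\theta,\ f(w_t)=H\big)\le2e^{-L/1536}.\tag{1}$$

Let $\xi(v,u)$ be the increment of $f$ from $v$ to the far end of $T(v,u)$. Its absolute value is at most the length of the thread, and at most $H$. Therefore
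$$\xi(v,u)^2\le2b^2+2Lb^2t\,\omega(T(v,u))/\theta .$$
For $i\in I$ put
$$p_i=\xi(w_i,w_{i-1}),\qquad q_i=\xi(w_i,w_{i+1}),\qquad s_i=\frac1{\deg w_i}\sum_{u\sim w_i}\xi(w_i,u)^2 .$$
On the event $Z\le\theta$,
$$\sum_{i\in I}(p_i^2+q_i^2+s_i)\le6b^2t+2Lb^2t\le8Lb^2t.\tag{2}$$

*Two martingales.* Define
$$\Delta_i=q_i-\mathbb E[q_i\mid w_0,\dots,w_i],\qquad \Delta_i^*=p_i-\mathbb E[p_i\mid w_i,\dots,w_t].$$
We claim that
$$q_i-p_i=c_i(\Delta_i-\Delta_i^*)\tag{3}$$
for a coefficient $c_i\in[0,2]$ that depends only on $w_i$. There are three cases.

- For simple walks, the two conditional means are equal. Take $c_i=1$.
- For non-backtracking walks at a leaf, $q_i=p_i$. Take $c_i=0$.
- For non-backtracking walks at a node of degree $\delta\ge3$, put $\sigma=\sum_u\xi(w_i,u)$. The conditional means are $(\sigma-p_i)/(\delta-1)$ and $(\sigma-q_i)/(\delta-1)$. Hence $\Delta_i-\Delta_i^*=\frac{\delta-2}{\delta-1}(q_i-p_i)$. Take $c_i=(\delta-1)/(\delta-2)$.

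Set all terms to zero for $i\notin I$. Then $M=\sum_ic_i\Delta_i$ is a martingale in forward time, and $M^*=\sum_ic_i\Delta_i^*$ is a martingale in reversed time.

Since $\mathbb E[q_i^2\mid w_0,\dots,w_i]\le2s_i$, we have
$$c_i^2\big(\Delta_i^2+\mathbb E[\Delta_i^2\mid w_0,\dots,w_i]\big)\le4(2q_i^2+6s_i)\le24(q_i^2+s_i).$$
The same holds in reversed time with $p_i$ in place of $q_i$. By (2), on the event $Z\le\theta$ both martingales satisfy $Q\le192Lb^2t$ in Lemma A.4.

*Telescoping.* Let $y_1,\dots,y_r$ be the junctions visited at the times in $I$. Let $y_0$ be the far end of the backward thread at the first of these times. Let $y_{r+1}$ be the far end of the forward thread at the last. By (3),
$$M-M^*=\sum_{j=1}^r\big(f(y_{j+1})-f(y_{j-1})\big)=f(y_r)+f(y_{r+1})-f(y_0)-f(y_1).$$

The node $w_0$ lies on the first of these two threads, and $w_t$ lies on the second. On the event in (1), each has weight at most $\theta$, and hence length at most $2b\sqrt t$. Therefore
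$$M-M^*\ge2H-4b\sqrt t\ge H.$$
So $M\ge H/2$ or $-M^*\ge H/2$, and Lemma A.4 gives (1).

Take a union bound over $x$ and over the $O(\log n)$ relevant powers of two $\theta$. W.h.p., for the power of two with $Z\le\theta<2Z$, the distance from $w_0$ to $w_t$ is less than $H$. A shortest path then has fewer than $H$ edges and weight less than $L\theta<2LZ$. ∎

*Proof of Theorem 4.2.* Consider randomized rules that, given $W$, either fail or return a path from $w_0$ to $w_t$ with at most $H$ edges. The rules that fail with probability at most $n^{-c}$ form a compact convex set.

Let $\pi$ be a probability vector on $E$, and apply Lemma B.2 to $\omega=1+|E|\pi$. It gives a rule in this set with
$$\sum_e\pi(e)\,\mathbb P(e\text{ is on the path})\le12Lt/|E| .$$
The left side is bilinear in $\pi$ and the rule. By the minimax theorem, a single rule satisfies the inequality for all $\pi$. That rule uses each edge with probability at most $12Lt/|E|$.

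Every dyadic segment $(w_{j2^i},\dots,w_{(j+1)2^i})$ of $W$ is a stationary walk. Apply the rule for length $2^i$ to each such segment, and let $S(W)$ be the union of the paths.

Each of the $O(\log n)$ scales uses a given edge with probability at most $12Lt/|E|$. This proves (b). Every time interval is a union of dyadic segments, with at most two of each scale. The bounds $Lb\,2^{i/2}$ on their path lengths sum to $O(Lb\sqrt t)$. This proves (a). ∎

## C Routing

Theorem 4.2 shows that good routes exist. The MPNN must also communicate along good routes without knowing the graph. A *terminal* is a process hosted at a node, and a node may host many terminals.

**Lemma C.1 (Routing).** *Consider polynomially many disjoint pairs of terminals, where each terminal knows the name of its pair. Suppose that the pairs can be joined by paths with at most $h$ edges, with at most $C$ paths through any edge. Given the integers $h,C\ge1$, an MPNN of bandwidth $B$ and depth $\kappa(h+C/B)$ lets every pair exchange one word w.h.p.*

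We first compute short flows between two sets of terminals. We then round them to matchings, and finally use the matchings to connect the prescribed pairs.

### C.1 Short Flows

Given integers $\sigma_v,\tau_v\ge0$ at the nodes, define for nonnegative vectors $x$ on the arcs
$$\Psi(x)=\frac{\|x\|_1}{2h}+\sum_v\big(\sigma_v+\mathrm{in}_v(x)-\tau_v-\mathrm{out}_v(x)\big)_++\sum_a(x_a-C)_+ .$$

**Lemma C.2.** *In $O(T\log n)$ layers of bandwidth one, an MPNN computes $\bar x\ge0$ such that, for every $x^*$ with entries in $[0,C]$,*
$$\Psi(\bar x)\le\Psi(x^*)+O\big((1+\|x^*\|_1)\log n\big)/T .$$

*Proof.* Write $\Psi(x)=c^\top x+\|(Ax-r)_+\|_1$. The rows of $A$ are indexed by nodes and arcs. No row is zero, and each column has three nonzero entries, all $\pm1$. Let $|A|$ be the entrywise absolute value, and put $\alpha=27$.

*The potential.* For $y$ with entries in $[0,1]$, put $q_a(y)=\sum_i|A_{ia}|y_i^2$. Define
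$$x_a(u,y)=n^{-2}e^{(u_a-q_a(y))/\alpha},\qquad \Phi(u,U)=\max_y\big\{U^\top y+\alpha\|x(u,y)\|_1\big\}.$$

The maximized function is concave in $y$. Indeed, the second derivative of $e^{-q_a/\alpha}$ in a direction $z$ has the sign of $(\nabla q_a\cdot z)^2-2\alpha q_a(z)$. This is nonpositive, because $(\nabla q_a\cdot z)^2\le4q_a(y)q_a(z)\le12q_a(z)$.

Hence $y$ is a maximizer exactly when
$$y_i=\mathrm{clip}_{[0,1]}\frac{U_i}{2(|A|x(u,y))_i}\quad\text{for all }i.$$

*One step.* Start from $(u,U)=(0,0)$, where $\Phi\le\alpha$. In each of $T$ steps, solve
$$u'=u-c-A^\top y,\quad x=x(u',y),\quad U'=U+Ax-r,\quad y_i=\mathrm{clip}_{[0,1]}\frac{U_i'}{2(|A|x)_i},\tag{4}$$
and move to $(u',U')$.

The system (4) is a fixed-point equation for $y$. In the supremum norm, the map $y\mapsto\ln x$ is $9/\alpha$-Lipschitz. If $z_i$ denotes the last fraction in (4), then
$$\sum_a|\partial z_i/\partial\ln x_a|\le1/2+|z_i|.$$
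So the clipped map $\ln x\mapsto y$ is $3/2$-Lipschitz, and the composition contracts by a factor $1/2$.

One iteration only requires neighbors to exchange their node coordinates of $y$. Both ends of an arc maintain the quantities of that arc. Thus $O(\log n)$ layers solve (4) to any inverse-polynomial accuracy.

At the exact solution, $\Phi(u',U')=U'^\top y+\alpha\|x\|_1$. Testing $\Phi(u,U)$ at the same $y$ and using $e^z\ge1+z$ gives
$$\Phi(u,U)\ge U^\top y+\alpha\|x\|_1+(c+A^\top y)^\top x .$$
Therefore
$$\Phi(u',U')-\Phi(u,U)\le-c^\top x-r^\top y.\tag{5}$$

*Rounding.* Every maximizer has $U_iy_i\ge0$ for all $i$. Hence $\alpha\|x\|_1\le\Phi(u',U')$, and changing $u$ by $\delta$ in the supremum norm multiplies $\Phi$ by at most $e^{\delta/\alpha}$. Also, $\Phi$ is $1$-Lipschitz in $U$ for the $\ell_1$ norm.

So an additive error $\delta$ in $y$ and a relative error $\delta$ in $x$ multiply $\Phi(u',U')$ by at most $1+O(\delta)$. By (5), an exact step adds at most $\|r\|_1$ to $\Phi$. Thus $\Phi$ and $\|x\|_1$ stay polynomially bounded. For a small inverse-polynomial $\delta$, inequality (5) holds for the computed values with additive error at most $1/T$. Messages of $O(\log n)$ bits suffice.

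*Conclusion.* Let $\bar x$ and $\bar y$ be the averages over the steps. Summing (5) bounds the final potential from above by
$$\alpha+1-T(c^\top\bar x+r^\top\bar y).$$

For a lower bound, test the final potential at $y_i=\mathbf 1[U_i>0]$. For each arc use the inequality $\alpha n^{-2}e^{z/\alpha}\ge x_a^*z-\alpha x_a^*\ln(n^2x_a^*)$. This gives
$$T\|(A\bar x-r)_+\|_1-T(c+A^\top\bar y)^\top x^*-O(\|x^*\|_1\log n).$$
Compare the two bounds and use $\bar y^\top(Ax^*-r)\le\|(Ax^*-r)_+\|_1$. ∎

### C.2 Matchings

Below, we analyze each procedure as if its messages always fit the bandwidth. We then add the probability of an overflow to the overall failure probability.

**Lemma C.3.** *In the setting of Lemma C.1, give every terminal a sign, and suppose that $F$ pairs have opposite signs. In $\tilde O(h+C/B)$ layers, an MPNN finds a matching $M$ between positive and negative terminals with $\mathbb E|M|\ge F/8$. Afterwards, all matched terminals can exchange a word in $\tilde O(h+C/B)$ layers.*

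*Proof.* Let $\sigma_v$ and $\tau_v$ count the positive and negative terminals at $v$. Run Lemma C.2 with $T$ a large constant times $h\log n$, and put $x_a=\min(\bar x_a,C)$.

Truncation does not increase $\Psi$. Lowering an overloaded arc by $\delta$ saves $\delta$ in the last sum and adds at most $\delta$ to the middle sum.

Suppose $F\ge1$. Direct the paths of the $F$ pairs from positive to negative. They form a flow $x^*$ with $\|x^*\|_1\le hF$ and $\Psi(x^*)\le\|\sigma\|_1-F/2$. Hence
$$\Psi(x)\le\|\sigma\|_1-F/4.$$

Every positive terminal launches an independent token. Put $N_v=\max(\sigma_v+\mathrm{in}_v(x),\ \tau_v+\mathrm{out}_v(x))$. A token at $v$ does one of the following:

- it follows an outgoing arc $a$ with probability $x_a/N_v$;
- it stops with probability $\tau_v/N_v$;
- it is discarded with the remaining probability.

A token is also discarded after $2h$ moves.

By induction on the number of moves, the expected number of visits to $v$ is at most $\sigma_v+\mathrm{in}_v(x)\le N_v$. So an arc $a$ is used at most $x_a$ times in expectation. It follows that the expected number of discarded tokens is at most $\Psi(x)$. Thus at least $F/4$ tokens stop in expectation.

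The number $Y$ of tokens that stop at $v$ is a sum of independent indicators, with mean $\mu\le\tau_v$. Match $\min(Y,\tau_v)$ of them to negative terminals at $v$. For $\tau_v\ge1$ we have
$$\min(Y,\tau_v)\ge Y-\frac{Y(Y-1)}{2\tau_v}.$$
Since $\mathbb E[Y(Y-1)]\le\mu^2$, the expectation is at least $\mu/2$. Summing over $v$ gives $\mathbb E|M|\ge F/8$.

Delay each token by an independent uniform number of steps in $\{1,\dots,\lceil C/B\rceil\}$. The number of tokens on a given arc at a given step is then a sum of independent indicators with mean at most $B$. It is $O(B+\log n)$ w.h.p., so each step takes $O(\log n)$ layers. The nodes record this schedule and can replay it in either direction. ∎

### C.3 Proof of Lemma C.1

We run $O(\log n)$ phases. Suppose that a phase starts with $p\ge1$ unserved pairs. Their $2p$ terminals take part for the whole phase.

The phase has $R$ iterations, where $R$ is a large constant times $\log n$. Put $\epsilon=1/(128R^2)$. The *virtual graph* on the terminals is the union of the matchings found so far in the phase. By Lemma C.3, one CONGEST round on it costs $\tilde O(h+C/B)$ layers. An iteration has three steps.

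1. Decompose the virtual graph by Fact A.1. Call the components, including singletons, *clusters*.
2. Serve every pair whose two terminals lie in one cluster.
3. Give each cluster an independent uniform sign, and add the matching from Lemma C.3.

*Implementing step 2.* A cluster has conductance at least $1/\kappa$, and hence diameter at most $\kappa$. It elects a leader, numbers its members, and shares an $O(\log n)$-wise independent hash function from pair names to these numbers.

Each terminal sends its word, its pair name and its number to the member selected by the hash. That member forwards the words of any complete pair it receives. W.h.p. each member receives $O(\log n)$ messages.

Attach $O(\log n)$ imaginary leaves to each member, which changes the conductance by at most a logarithmic factor. Fact A.2 then delivers these messages in $\kappa$ virtual rounds. The leader also distributes the sign in step 3. The total depth is as claimed.

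*Progress.* For the analysis, give each terminal $u$ a probability vector $Q_u$ on the terminals, initially the point mass at $u$. When $u$ and $v$ are matched, replace both vectors by their average. The sum of the entropies never decreases, and it is at most $2p\ln(2p)$.

Fix the clusters of one iteration. Let $\eta_u$ be the mass of $Q_u$ outside the cluster of $u$. An earlier averaging inside one of these clusters left $\sum_u\eta_u$ unchanged. An averaging between clusters raised it by at most one.

The virtual graph has at most $Rp$ edges, and each occurs in at most $R$ matchings. Therefore
$$\sum_u\eta_u\le\epsilon R^2p=p/128 .$$

A new matching edge $uv$ joins different clusters. So $Q_u$ and $Q_v$ have total variation distance $z\ge1-\eta_u-\eta_v$. By Pinsker's inequality, averaging them gains entropy at least
$$z^2\ge2z-1\ge1-2\eta_u-2\eta_v .$$
The iteration therefore gains at least $|M|-p/64$.

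Suppose that fewer than $p/2$ pairs have been served after step 2. Then at least $p/2$ pairs are split between clusters. Hence $\mathbb EF\ge p/4$ and $\mathbb E|M|\ge p/32$, so the expected gain is at least $p/64$.

It follows that the probability of this situation persisting through all $R$ iterations is at most $128\ln(2p)/R\le1/2$. Each phase thus halves the number of unserved pairs with probability at least $1/2$, and $O(\log n)$ phases suffice w.h.p. ∎

## D Proof of Theorem 4.1

We assemble the walks from a hierarchy of excursions. The two ends of an excursion communicate by Lemma C.1, and the scans run over the same hierarchy.

### D.1 States and Levels

Put $K=\lceil\lambda+\sqrt\ell\rceil$. A *state* is an arc together with a label in $\{1,\dots,K\}$. It is hosted at the tail of the arc. In the *state chain*, the arc moves according to $P$ and the label is drawn uniformly afresh at each step. This chain is irreducible and doubly stochastic. Its hosts trace a walk of the required type.

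Give every state an independent *level*, which is at least $j$ with probability $2^{-j}$. Let $\Omega_j$ be the set of states of level at least $j$. A *$j$-excursion* runs the state chain from a state of $\Omega_j$ until its next visit to $\Omega_j$. In particular, a $0$-excursion is a single step.

Let $\Lambda$ be a large constant times $\log^2n$, and put $J=\max(0,\lfloor\log_2(\ell/\Lambda)\rfloor)$.

**Lemma D.1.** *Run the state chain for $\ell$ steps from any state, independently of the levels. W.h.p. the following hold.*

*(a) No state is visited more than $D=O(\log n)$ times.*

*(b) For $j\le J$, any $2^j\Lambda$ consecutive positions include a visit to $\Omega_j$.*

*(c) For $j<J$, any $\Lambda$ consecutive visits to $\Omega_j$ include a visit to $\Omega_{j+1}$.*

*(d) There are $O(D\Lambda)$ visits to $\Omega_J$.*

*Proof.* By Lemma B.1 and $\lambda\ge\ell/(2|E|)$, the expected number of visits to a state is at most
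$$1+O(\sqrt\ell+\ell/|E|)/K=O(1)$$
from every start. This gives (a).

Fix a trajectory that satisfies (a). A stretch as in (b) contains at least $2^j\Lambda/D$ distinct states. It therefore misses $\Omega_j$ with probability at most $e^{-\Lambda/D}$.

For (c), condition also on $\Omega_j$. The stretch contains at least $\Lambda/D$ distinct states of $\Omega_j$, and each lies in $\Omega_{j+1}$ independently with probability $1/2$. Union bounds give (b) and (c).

Finally, $\ell2^{-J}\le2\Lambda$. So w.h.p. only $O(\Lambda)$ distinct visited states lie in $\Omega_J$, and (d) follows from (a). ∎

### D.2 Pools of Excursions

Let $N$ be a large constant times $\log^3n$, and put $N_j=2N(J+1-j)$. For each $j\le J$, every state of $\Omega_j$ will own a *pool* of $N_j$ independent $j$-excursions. Of these, $N$ are reserved for the final walks. The others are used to build the next level.

Each excursion has a name that is known at both of its ends. An *exchange* lets the two ends of all excursions built so far swap a message.

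**Lemma D.2.** *Suppose that, given the levels, the level-$j$ pools consist of independent $j$-excursions. Then w.h.p. their end nodes can be joined by paths with $O(b\sqrt\ell\log n)$ edges, with $\tilde O(K)$ paths through any edge.*

*Proof.* For $j=0$ use the steps themselves. Let $j\ge1$ and put $t=2^j\Lambda\le\ell$. Since $N_j=\tilde O(1)$, it suffices to treat one entry from each pool.

These entries can be generated as follows. From every state $z$, run an independent trajectory, independently of the levels. If $z\in\Omega_j$, cut the trajectory at its next visit to $\Omega_j$.

Let $W_z$ be the walk traced by the first $t$ steps of the uncut trajectory. Draw the sets $S(W_z)$ of Theorem 4.2 independently. The walk $W_z$ is a stationary walk conditioned on its first arc. This conditioning multiplies failure probabilities by at most $2|E|$.

By Lemma D.1(b) and Theorem 4.2(a), w.h.p. the ends of every excursion are joined by a path of the stated length inside its set $S(W_z)$.

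For a fixed edge $e$, the indicators $\mathbf 1[z\in\Omega_j,\ e\in S(W_z)]$ are independent over $z$. Averaging over the first arc recovers the stationary law. So by Theorem 4.2(b), their sum has mean
$$2^{-j}\cdot2|E|K\cdot O(t\log^2n/|E|)=\tilde O(K).$$
A Chernoff bound and a union bound over the edges finish the proof. ∎

Apply Lemma C.1 with $O(d)$ copies of each pair. W.h.p. an exchange of $O(d)$ words then costs
$$\kappa\,(b\sqrt\ell+dK/B)\tag{6}$$
layers. It remains to show that sampling the walks, and evaluating each block, takes $\tilde O(1)$ exchanges.

### D.3 Sampling the Walks

The level-$0$ pools are built directly, with $\tilde O(K)$ words per edge.

To build level $j+1$, every state of $\Omega_{j+1}$ issues $N_{j+1}$ requests. A request takes an unused, unreserved $j$-excursion at its current state and jumps to its other end. It repeats this until it reaches $\Omega_{j+1}$. It carries the name of the new excursion. All requests jump in parallel, with one exchange per jump.

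The final walks are assembled last. Each begins at its start node with a uniform outgoing arc and a uniform label. While its length is less than $\ell$, it takes an unused reserved excursion at its current state. The excursion has the level of that state, capped at $J$. Requests and walks add up lengths as they jump.

*The law is correct.* For the analysis, refill any exhausted pool with fresh independent excursions. No excursion is inspected before it is taken, and none is taken twice.

Condition on the levels. By the strong Markov property and induction on $j$, the level-$j$ entries and the reserved entries of lower levels are independent excursions with the correct laws. For the same reason, the final walks are independent trajectories of the state chain. Their law does not depend on the levels.

*There are few jumps.* W.h.p., Lemma D.1 applies to all of the polynomially many trajectories involved. By (b), a pooled excursion has length at most $\ell$. By (c), a request makes at most $\Lambda$ jumps.

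The levels used by a final walk never decrease. By (c) and (d), it makes $O(J\Lambda+D\Lambda)=\tilde O(1)$ jumps.

*No pool runs out.* We use the cycle formula for an irreducible chain with uniform stationary law. Start one excursion from each state of a nonempty set, and stop each on its return to that set. Then every state is visited once in total in expectation, where starts are counted and ends are not.

Given the levels, the number of requests made to a pool at $z\in\Omega_j$ therefore has mean at most $N_{j+1}$. It is a sum of independent terms, and w.h.p. each term is at most $D$. Apply Bernstein's inequality to the terms truncated at $D$. W.h.p. the number is at most
$$N_{j+1}+O\big(\sqrt{N_{j+1}D\log n}+D\log n\big)\le N_{j+1}+N=N_j-N .$$

The final walks visit a given state before time $\ell$ at most $\lambda/K\le1$ times in expectation. The same argument shows that w.h.p. they take $O(D\log n)\le N$ excursions there.

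So w.h.p. no refill occurs, and the MPNN holds an exact sample of the walks.

### D.4 Evaluating a Block

Each final walk is the root of an ordered tree. Its children are the excursions it took, and the children of an excursion are those taken by its request. The tree has depth at most $J+1$, and each tree node has $\tilde O(1)$ children.

Consecutive children meet at a node of $G$. The first child starts where its parent starts, and the last child ends where its parent ends. The nodes record these links during sampling.

Suppose that every position of every walk holds a monoid element at its host. An excursion from time $i$ to time $i'$ covers the positions $i+1,\dots,i'$. We run the two passes of a parallel scan [3].

1. Going up the levels, pass a running product along the children of each excursion, and share the result between its ends. Both ends then know the product over the positions it covers.
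2. Going down from the roots, pass the product of all earlier positions along the children of each tree node. At a root, begin with the element at position $0$.

Every position now knows its prefix product. Running the second pass from right to left gives the suffix products. In total this takes $\tilde O(1)$ exchanges.

A first scan over $(\mathbb N,+)$ tells each position its time. From then on, positions beyond $\ell$ hold the identity and are otherwise ignored.

A scan over truncated strings of identifiers tells each position the nodes in its window. Since nodes know the identifiers of their neighbors, this yields the identity and adjacency encodings.

The walk embedder, the maps $\phi$ and $\psi$, and the aggregator are local computations. Each scan layer takes one scan. The local message-passing layer takes $\lceil d/B\rceil$ layers.

Each block therefore costs $\tilde O(1)$ times the quantity (6). This proves Theorem 4.1. ∎

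**Remark D.3.** The factor $\kappa$ arises only from Lemma C.1. The pools and the paths of Lemma D.2 do not depend on the features. If they are precomputed, random delays perform an exchange in $\tilde O(b\sqrt\ell+dK/B)$ layers.

## E Remaining Proofs

### E.1 Proof of Theorem 4.3

Take the prism that consists of two cycles of length $4\ell$ joined by rungs. Let the scan output, at every position, the logical OR of the binary features on the whole walk. Let the local layer be the identity.

Consider the displacement of a walk along the cycles. For a simple walk, each cycle step has an independent uniform sign. For a non-backtracking walk, condition on the times of the rung steps. Then each run of cycle steps that follows a rung has an independent uniform sign.

In both cases, with probability $1-o(1)$ there are $\Omega(\ell)$ independent signs, each multiplying a length of at least one. By the Erdős–Littlewood–Offord inequality, the displacement lies in $[-r,r]$ with probability $O((r+1)/\sqrt\ell)+o(1)$. This is at most $1/2$ for $r=\lfloor c\sqrt\ell\rfloor$ and a small constant $c>0$.

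Fix a node $v$ and compare two inputs. In the first, all features are zero. In the second, the feature is one exactly at the nodes whose cyclic coordinate differs from that of $v$ by more than $r$.

On the first input, the block outputs zero at $v$. On the second, its output at $v$ is positive with probability at least $1/2$, because of the walk that starts at $v$. An MPNN of depth less than $r$ has the same output law at $v$ on both inputs. It is therefore at total variation distance at least $1/4$ from the block on one of them. ∎

### E.2 Proof of Theorem 4.4

(a) Put $\lambda=\gamma\ell/\beta$, so that $\lambda\ge C\varepsilon^{-2}\sqrt\ell\log^2n$. Fix a node $v$ and a coordinate. The aggregator is a ratio of two sums over independent walks. The ratio of their means is $\bar h(v)$, and the denominator has mean $\mu\ge\lambda\deg v$.

Since $\ell\le|E|^2$, Lemma B.1 shows that w.h.p. each walk visits $v$ at most $M=O(\sqrt\ell\log n\cdot\deg v)$ times. Replace the contribution of any walk that exceeds this bound by zero. This changes the means by an arbitrarily small inverse polynomial.

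Both sums now have terms bounded by $M$ and variance at most $M\mu$. Also, $\mu$ is at least a large constant times $M\log n/\varepsilon^2$. By Bernstein's inequality, w.h.p. both sums are within $\varepsilon\mu/4$ of their original means. Their ratio is then within $\varepsilon$ of $\bar h(v)$. A union bound over nodes and coordinates proves (a).

(b) Put $\lambda=C\varepsilon^{-2}\sqrt\ell\log^2n$. Let each node $v$ propose $\lceil\lambda/\ell\rceil\deg v$ walks, and keep each independently with probability $(\lambda/\ell)/\lceil\lambda/\ell\rceil$.

Every arc starts $\lambda/\ell$ walks in expectation. So the load is $\lambda$, and the expected number of walks is at least one. The proof of (a) applies unchanged. Now apply Theorem 4.1 with $B=\lceil d/\varepsilon^2\rceil$. ∎

### E.3 Proof of Corollary 4.5

We may assume that the left side is at most a small constant times $n/\log^2n$, since otherwise there is nothing to prove. Put $B=\lceil d(1+\gamma\sqrt\ell)\rceil$. Take the hard graph of Fact A.3, with $\Theta(n)$ and at most $n$ nodes, for $B'=\Theta(B\log n)$ bits.

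A breadth-first tree numbers the nodes in $O(\log n)$ rounds, and public coins then select the start nodes. The same tree evaluates each virtual node and the readout in $O(\log n)$ rounds.

By Theorem 4.1 with $b=1$ and $\lambda=O(\gamma\ell)$, the whole network is simulated in $\kappa k\sqrt\ell$ rounds. The error probability grows by $o(1)$. Fact A.3 gives
$$\kappa k\sqrt\ell=\Omega\Big(\sqrt{n/(B\log^2n)}\Big).$$
Squaring proves the claim. ∎
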